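\documentclass[paper,a4paper,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\sloppy

\title{On the Polarization Levels of Randomly Labeled Channels and $q$-Symmetric Channels over Large Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When Ar{\i}kan's construction uses an Abelian group of composite order $q$, the synthetic channels may converge to intermediate levels. We show that for every channel with $q$ inputs, every Abelian group of order $q$, and all but a fraction $5/q^2$ of the labelings of the inputs by the group, the intermediate levels have total proportion $O(\log\log q/\log q)$. Up to the same proportion, the almost perfect synthetic channels are identified by a scalar recursion on the information density that does not involve the group. Both results follow from a single-letter condition that requires no symmetry. For generalized $q$-symmetric channels, the proportion of intermediate levels is $O((\log\log q)^3/(\log q)^2)$ over every Abelian group. The almost perfect synthetic channels of such a channel therefore carry its capacity up to an additive loss that vanishes as $q\to\infty$. Our bounds are informative only for large $q$, and they do not assert exact two-level polarization for a fixed $q$.
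\end{abstract}

\section{Introduction}

Ar{\i}kan's transformation turns copies of a binary-input channel into synthetic channels, most of which are almost perfect or almost useless \cite{Arikan}. The same holds for addition modulo a prime \cite{STA}. Over a general Abelian group $G$ of order $q$, a synthetic channel may instead reveal its input modulo a non-trivial subgroup \cite{ParkBarg,SahebiPradhan,NasserTelatar}. These intermediate levels can be removed by changing the operation used in the polarization steps \cite{STA,Sasoglu,MoriTanaka}. For the group operation itself, one would like to know how much weight they carry, and which synthetic channels reach which level.

Sakai, Iwata and Fujisaki \cite{Sakai} computed the proportions of the levels for a class of erasure channels. Nasser \cite{Nasser} proved that the levels of an automorphic-symmetric channel are characteristic subgroups. This excludes intermediate levels for such channels over $\mathbb{F}_p^r$, but it excludes nothing over $\mathbb{Z}_q$. Motivated by the simulations of \cite{GYB}, he asked whether $q$-symmetric channels have only two levels over $\mathbb{Z}_q$.

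We study these questions for large $q$. Let $\nu(W)$ be the limiting proportion of intermediate synthetic channels of $W$. We prove the following, with absolute implied constants:
\begin{itemize}
\item If $W$ satisfies a single-letter condition with parameter $C\geq1$, which we call being $C$-spread, then $\nu(W)=O(\log(C\log q)/\log q)$. Outside a set of this proportion, the level of each synthetic channel is given by an explicit scalar recursion. The order of the bound cannot be improved for $\log q\leq C\leq q/2$.
\item For an arbitrary channel with $q$ inputs, all but a fraction $5/q^2$ of the labelings of its inputs by $G$ satisfy the condition with $C=100(\log q)^2$. One labeling serves for all channel uses, and the transformation is not modified.
\item If $W$ is a generalized $q$-symmetric channel, then $\nu(W)=O((\log\log q)^3/(\log q)^2)$ for every $G$. Hence the rate lost by discarding the intermediate channels tends to zero as $q\to\infty$. This answers a large-alphabet version of the question of \cite{Nasser}.
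\end{itemize}

Several of our tools have precedents. The scalar recursion is the dimension formula for subspaces in general position, and related recursions for subspace erasure channels appear in \cite{NasserTelatar,TEC}. Our two moment estimates are recursive forms of the random-coding union bound and of the leftover hash lemma \cite{ILL}, combined with slicing of the information spectrum \cite{Han}. The splitting of a posterior into atoms and a flat part in Section \ref{secList} has an analogue for real-valued sources \cite{HA,Yuan}, where the weight of the continuous part follows the erasure recursion. Over a finite group the atoms can eventually fill the alphabet, and this has to be controlled.

Section \ref{secPre} fixes the notation, and Section \ref{secScalar} describes the scalar recursion. In Section \ref{secSpread} we define spread channels and show that they follow this recursion. Section \ref{secLabel} treats random labelings and one explicit labeling. In Section \ref{secList} we place the generalized $q$-symmetric channels in a family that is almost closed under the two transformations, and we derive the sharper bound.

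\section{Preliminaries}
\label{secPre}

Let $(G,+)$ be an Abelian group of order $q\geq21$. Logarithms are natural, and $L=\log q>3$. Constants in $O(\cdot)$ are absolute. Characters of $G$ are denoted by $\chi$ and $\psi$, and the trivial character by $1$.

A channel $W:G\longrightarrow\mathcal{Y}$ has a finite output alphabet. We identify it with the pair $(X,Y)$ formed by a uniform input and the resulting output, and we write
$$p(x|y)=\PP(X=x|Y=y),\qquad H(W)=H(X|Y),\qquad I(W)=L-H(W).$$
Take two independent copies $(X_1,Y_1)$ and $(X_2,Y_2)$, and let $U=X_1-X_2$. The channel $W^-$ has input $U$ and output $(Y_1,Y_2)$. The channel $W^+$ has input $X_2$ and output $(Y_1,Y_2,U)$. Both transformations preserve degradation, and $I(W^-)+I(W^+)=2I(W)$.

Let $B=(B_1,B_2,\ldots)$ be independent uniform signs. Put $W_0=W$ and $W_{n+1}=W_n^{B_{n+1}}$. The bounded martingale $I(W_n)$ converges almost surely to a limit $I_\infty(W)$ of mean $I(W)$. By the multilevel polarization theorem \cite{SahebiPradhan,NasserTelatar}, almost surely $I_\infty(W)=\log|G/K|$ for some subgroup $K$. In particular,
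\begin{equation}
\label{eqGap}
I_\infty(W)\in\{0\}\cup[\log2,\,L-\log2]\cup\{L\}.
\end{equation}

\begin{definition}
The \emph{outcome} $\Lambda_W=\Lambda_W(B)$ equals $0$ if $I_\infty(W)=0$, equals $1$ if $I_\infty(W)=L$, and equals $*$ otherwise. We put
$$\nu(W)=\PP(\Lambda_W=*),\qquad R(W)=L\,\PP(\Lambda_W=1).$$
\end{definition}

Probabilities that involve outcomes always refer to $B$. The channel $W$ strongly polarizes in the sense of \cite{Nasser} if and only if $\nu(W)=0$. The number $R(W)$ is the rate carried by the almost perfect synthetic channels, and
\begin{equation}
\label{eqRate}
0\leq I(W)-R(W)\leq L\,\nu(W).
\end{equation}
We will often use the identity $\Lambda_W(B)=\Lambda_{W_n}(B_{n+1},B_{n+2},\ldots)$.

\begin{lemma}
\label{lemCompare}
If $W$ is degraded from $W'$, then $\PP(\Lambda_W\neq\Lambda_{W'})\leq(I(W')-I(W))/\log2$. In particular,
$$\PP(\Lambda_W\neq1)\leq\frac{H(W)}{\log2},\qquad\PP(\Lambda_W\neq0)\leq\frac{I(W)}{\log2}.$$
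\end{lemma}
\begin{proof}
The difference $I_\infty(W')-I_\infty(W)$ is nonnegative and has mean $I(W')-I(W)$. By \eqref{eqGap}, it is at least $\log2$ whenever the outcomes differ. Markov's inequality gives the first claim. The other two follow by comparing $W$ with a perfect channel and with a useless channel.
\end{proof}

\section{Scalar Polarization}
\label{secScalar}

\begin{definition}
A \emph{profile} is a finitely supported distribution $\mu$ on $[0,L]$. If $c_1,c_2$ are independent with law $\mu$, then $\mu^-$ and $\mu^+$ are the laws of
$$c^-=\max\{c_1+c_2-L,0\}\qquad\text{and}\qquad c^+=\min\{c_1+c_2,L\}.$$
We write $m(\mu)=\EE[c_1]/L$. The \emph{profile of a channel} $W$ is the law $\mu_W$ of the positive part of its information density,
$$c_W=\max\{\log(q\,p(X|Y)),0\}.$$
\end{definition}

The profile $\mu_W$ depends neither on the group nor on the labeling of the inputs. Using the same signs $B$ as before, put $\mu_0=\mu$, $\mu_{n+1}=\mu_n^{B_{n+1}}$ and $m_n=m(\mu_n)$.

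Let $\phi(z)=\sqrt{z(1-z)}$ and $\rho=\sqrt3/2$. The following consequence of the Cauchy--Schwarz inequality is standard in the study of erasure channels (see, e.g., \cite{HAU}):
\begin{equation}
\label{eqPhi}
\frac{\phi(z^2)+\phi(2z-z^2)}{2}=\phi(z)\,\frac{\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}}{2}\leq\rho\,\phi(z).
\end{equation}
Note that $\rho^7<e^{-1}$.

\begin{lemma}
\label{lemScalar}
The sequence $m_n$ converges almost surely to a limit $\Lambda_\mu\in\{0,1\}$, and:
\begin{enumerate}
\item[(a)] $\PP(\Lambda_\mu=1|B_1,\ldots,B_n)=m_n$ and $\EE\min\{m_n,1-m_n\}\leq\rho^n$.
\item[(b)] If $c$ and $c'$ are jointly distributed with laws $\mu$ and $\mu'$, then $\PP(\Lambda_\mu\neq\Lambda_{\mu'})\leq\EE|c-c'|/L$. If moreover $c\leq c'$, then $\Lambda_\mu\leq\Lambda_{\mu'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $c^-+c^+=c_1+c_2$, the process $m_n$ is a bounded martingale. Since $c^-\leq c_1c_2/L$, we have $m(\mu^-)\leq m(\mu)^2$. So $m_{n+1}$ is at least as far from $m_n$ as the two points $m_n^2$ and $2m_n-m_n^2$ are. Concavity of $\phi$ and \eqref{eqPhi} give $\EE\phi(m_n)\leq\rho^n$. As $\min\{z,1-z\}\leq\phi(z)$, the limit lies in $\{0,1\}$ and (a) holds.

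Both transformations preserve stochastic order. So if $c\leq c'$, then $\Lambda_\mu\leq\Lambda_{\mu'}$, and by (a) the two limits differ with probability $\EE[c'-c]/L$. In general, both limits lie between those associated with $\min\{c,c'\}$ and $\max\{c,c'\}$. This gives (b).
\end{proof}

\begin{example}
\label{exPoint}
Let $\theta=\sum_{k\geq1}2^{-k}\one\{B_k=+\}$, which is the normalized position of a synthetic channel in the decoding order. If $\mu$ is the point mass at $mL$, then induction gives $m_n=\PP(\theta>1-m|B_1,\ldots,B_n)$. Hence $\Lambda_\mu=\one\{\theta>1-m\}$ almost surely.
\end{example}

\section{Spread Channels}
\label{secSpread}

\begin{definition}
An \emph{index} of $W$ is a random variable $J\in\{0,1,\ldots,\lfloor L\rfloor\}$, jointly distributed with $(X,Y)$, such that $q\,p(X|Y)\geq e^J$ whenever $J\geq1$. The \emph{standard index} is $J=\lfloor c_W\rfloor$.

Let $C\geq1$. We say that $W$ is \emph{$C$-spread with index $J$} if
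\begin{align}
\EE\big[q\,p(X+d|Y)\big]&\leq C\qquad\text{for every }d\neq0,\label{eqS1}\\
\EE\Big[q\,e^{-J}\,\big|\EE[\chi(X)|Y,J]\big|^2\Big]&\leq C\qquad\text{for every }\chi\neq1.\label{eqS2}
\end{align}
If no index is mentioned, the standard index is meant.
\end{definition}

Condition \eqref{eqS1} says that no difference $d$ takes a large share of the uncertainty about $X$. Condition \eqref{eqS2} says that no character takes a large share of the information about $X$.

For the standard index, $J=j$ implies $p(X|Y)\leq e^{j+1}/q$. Therefore
\begin{equation}
\label{eqNorm}
\sum_x\PP(X=x|Y=y,J=j)^2\leq\frac{e^{j+1}}{q\,\PP(J=j|Y=y)}.
\end{equation}

\begin{example}
Let $G=\mathbb{F}_p^r$ and let $W$ be automorphic-symmetric \cite{Nasser}, i.e., every automorphism applied to the input can be compensated by a permutation of the outputs. The automorphisms act transitively on the nonzero elements and on the non-trivial characters. So the left sides of \eqref{eqS1} and \eqref{eqS2} do not depend on $d$ or $\chi$. The former sum to at most $q$. By Parseval's identity and \eqref{eqNorm}, the latter sum to at most $qe(L+1)$. Hence $W$ is $2e(L+1)$-spread.
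\end{example}

We do not try to show that $W^-$ and $W^+$ are spread. Instead, we follow two certificates through the transformations. The first bounds the capacity from below, and the second bounds it from above.

\begin{definition}
A \emph{$(\mu,b)$-score} for $W$ consists of a function $\lambda:G\times\mathcal{Y}\rightarrow[0,q]$ and a random variable $c$ of law $\mu$, jointly distributed with $(X,Y)$, such that:
\begin{itemize}
\item $\lambda(X,Y)\geq e^c$ whenever $c>0$.
\item $\EE\lambda(X+d,Y)\leq b$ for every $d\neq0$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lemScore}
Suppose that $W$ has a $(\mu,b)$-score with $b\leq1/3$. Then $W^-$ has a $(\mu^-,3b)$-score, $W^+$ has a $(\mu^+,3b)$-score, and
$$H(W)\leq2L(1-m(\mu))+b+1/q.$$
\end{lemma}
\begin{proof}
Take independent copies $(X_i,Y_i,c_i)$, $i=1,2$, and write $\lambda_i(x)=\lambda(x,Y_i)$. With the outputs suppressed from the notation, define
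\begin{align*}
\lambda^-(u)&=\min\Big\{q,\;\frac1q\sum_{x\in G}\lambda_1(u+x)\lambda_2(x)\Big\},\\
\lambda^+(x)&=\min\big\{q,\;\lambda_1(U+x)+\lambda_2(x)+\lambda_1(U+x)\lambda_2(x)\big\}.
\end{align*}

If $c^->0$, then $c_1$ and $c_2$ are positive, and the term $x=X_2$ gives $\lambda^-(U)\geq e^{c^-}$. For $d\neq0$,
$$\EE\lambda^-(U+d)\leq\frac1q\sum_{a\in G}\EE\lambda_1(X_1+d+a)\;\EE\lambda_2(X_2+a)\leq2b+b^2\leq 3b,$$
because the terms $a=0$ and $a=-d$ are at most $qb$, and every other term is at most $b^2$.

If $c^+>0$, then $\lambda^+(X_2)\geq e^{c^+}$. This follows from the product term when both $c_i$ are positive, and from a linear term when only one is. For $d\neq0$, independence gives $\EE\lambda^+(X_2+d)\leq2b+b^2\leq3b$.

For the entropy bound, let $\pi=\lambda+1/q$ and $T=\frac1q\sum_{d\neq0}\pi(X+d,Y)$, so that $\EE T\leq b+1/q$. Whether $c>0$ or $c=0$, we have $q/\pi(X,Y)\leq e^{2(L-c)}$. Thus
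$$H(W)\stackrel{(a)}{\leq}\EE\log\frac{\sum_x\pi(x,Y)}{\pi(X,Y)}\leq\EE\log\big(1+Te^{2(L-c)}\big)\leq2\EE[L-c]+\EE T,$$
where (a) is Gibbs' inequality.
\end{proof}

Let $S$ be a finitely valued random variable, jointly distributed with $(X,Y)$. For each value $s$, let $Q_s$ be a distribution on $\mathcal{Y}$ whose support contains that of $Y$ given $S=s$. Define
$$F_s(\chi)=\sum_{y:\,Q_s(y)>0}\frac{1}{Q_s(y)}\Big|\sum_x\PP(X=x,Y=y|S=s)\chi(x)\Big|^2.$$
If $Q_s$ is the conditional law of $Y$, then $F_s(\chi)=\EE\big[|\EE[\chi(X)|Y,S]|^2\,\big|\,S=s\big]\leq1$.

\begin{definition}
A \emph{$(\mu,b)$-cover} for $W$ consists of such $S$ and $(Q_s)$, together with a function $c$ such that $c(S)$ has law $\mu$ and, whenever $c(s)<L$,
$$F_s(1)\leq1+b\qquad\text{and}\qquad F_s(\chi)\leq b\,e^{c(s)}/q\quad\text{for every }\chi\neq1.$$
\end{definition}

\begin{lemma}
\label{lemCover}
Suppose that $W$ has a $(\mu,b)$-cover with $b\leq1/3$. Then $W^-$ has a $(\mu^-,3b)$-cover, $W^+$ has a $(\mu^+,3b)$-cover, and
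$$I(W)\leq L\,m(\mu)+2b.$$
\end{lemma}
\begin{proof}
When $c(s)=L$, we may take $Q_s$ to be the conditional law of $Y$, so that $F_s\leq1$. For both transformations we use the state $(S_1,S_2)$ and the value $c^-$ or $c^+$ computed from $c(S_1)$ and $c(S_2)$. Fix $(s_1,s_2)$, and write $c_i,Q_i,F_i$ for the objects attached to $s_i$.

For $W^-$, use $Q_1\times Q_2$. Then $F^-(\chi)=F_1(\chi)F_2(\overline\chi)$. If $c_1,c_2<L$, we get $F^-(1)\leq(1+b)^2\leq1+3b$, and for $\chi\neq1$,
$$F^-(\chi)\leq b^2e^{c_1+c_2}/q^2\leq b^2e^{c^-}/q.$$
If $c_1<L=c_2$, then $c^-=c_1$ and $F^-\leq F_1$. The case $c_2<L=c_1$ is similar. If $c_1=c_2=L$, then $c^-=L$ and nothing is required.

For $W^+$, use the product of $Q_1\times Q_2$ with the uniform distribution for $U$. Parseval's identity in the variable $U$ gives
$$F^+(\chi)=\sum_\psi F_1(\psi)F_2(\chi\overline\psi).$$
We only need to consider the case $c^+=c_1+c_2<L$. Separating the terms in which one of the two characters is trivial, we obtain
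\begin{align*}
F^+(1)&\leq(1+b)^2+b^2e^{c^+}/q\leq1+3b,\\
F^+(\chi)&\leq(1+b)\,b\,\frac{e^{c_1}+e^{c_2}}{q}+\frac{b^2e^{c^+}}{q}\leq(2b+3b^2)\frac{e^{c^+}}{q}\leq\frac{3b\,e^{c^+}}{q}\qquad(\chi\neq1).
\end{align*}

Finally, if $c(s)<L$, then
\begin{align*}
L-H(X|Y,S=s)&\stackrel{(a)}{\leq}\log\sum_{x,y}\frac{q\,\PP(X=x,Y=y|S=s)^2}{Q_s(y)}\\
&\stackrel{(b)}{=}\log\sum_\chi F_s(\chi)\leq\log\big(1+b+be^{c(s)}\big)\leq c(s)+2b,
\end{align*}
where (a) follows from the inequalities of Gibbs and Jensen, and (b) is Parseval's identity. The resulting bound is trivial when $c(s)=L$. Averaging over $s$ and using $H(X|Y)\geq H(X|Y,S)$ completes the proof.
\end{proof}

In both lemmas the profile evolves exactly by the scalar recursion, while $b$ is only multiplied by $3$. We can therefore pay for $n$ steps in advance, by shifting the initial profile by $O(n)$.

\begin{theorem}
\label{theSpread}
Let $W$ be $C$-spread with index $J$, and let $\mu$ be the law of $J$. Then
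$$\nu(W)\leq\PP(\Lambda_W\neq\Lambda_\mu)=O\Big(\frac{\log(C\log q)}{\log q}\Big).$$
If $J$ is the standard index, the same holds with $\mu_W$ in place of $\mu$.
\end{theorem}
\begin{proof}
Put $n=\lceil14\log L\rceil$, $b=3^{-n}/L$ and $t=\log(C/b)$. Then $\rho^n\leq L^{-2}$ and $t=O(\log(CL))$. With $P_j=\PP(J=j)$, define
$$\underline c=\max\{J-t,0\},\qquad\overline c=\min\{J+t-\log P_J,\;L\}.$$
Let $\underline\mu,\overline\mu$ be their laws, and let $\underline m_n,\overline m_n$ be the corresponding martingales. We have $\underline c\leq J\leq\overline c$ and $H(J)\leq\log(L+1)$. So Lemma \ref{lemScalar} gives $\Lambda_{\underline\mu}\leq\Lambda_\mu\leq\Lambda_{\overline\mu}$ and
\begin{equation}
\label{eqE1}
\PP(\Lambda_{\underline\mu}\neq\Lambda_{\overline\mu})\leq\frac{2t+\log(L+1)}{L}.
\end{equation}

By \eqref{eqS1} and the definition of an index, the function $\lambda(x,y)=e^{-t}q\,p(x|y)$ and the variable $\underline c$ form a $(\underline\mu,b)$-score. Applying Lemma \ref{lemScore} along $n$ steps yields $H(W_n)\leq2L(1-\underline m_n)+2/L$. We condition on $B_1,\ldots,B_n$ and use Lemmas \ref{lemCompare} and \ref{lemScalar}:
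\begin{equation}
\label{eqE2}
\PP(\Lambda_{\underline\mu}=1,\;\Lambda_W\neq1)\leq\EE\min\Big\{\underline m_n,\frac{H(W_n)}{\log2}\Big\}\leq3L\rho^n+\frac3L\leq\frac6L.
\end{equation}

Next take $S=J$, and let $Q_j$ be the conditional law of $Y$. Then $F_j(1)=1$, and \eqref{eqS2} gives $F_j(\chi)\leq Ce^j/(qP_j)$ for $\chi\neq1$. Together with $\overline c$, this is a $(\overline\mu,b)$-cover. Lemma \ref{lemCover} yields $I(W_n)\leq L\overline m_n+2/L$, and hence
\begin{equation}
\label{eqE3}
\PP(\Lambda_{\overline\mu}=0,\;\Lambda_W\neq0)\leq\EE\min\Big\{1-\overline m_n,\frac{I(W_n)}{\log2}\Big\}\leq\frac6L.
\end{equation}

Outside the events in \eqref{eqE1}, \eqref{eqE2} and \eqref{eqE3}, we have $\Lambda_W=\Lambda_\mu\in\{0,1\}$. For the standard index, $|c_W-J|\leq1$, so $\PP(\Lambda_\mu\neq\Lambda_{\mu_W})\leq1/L$ by Lemma \ref{lemScalar}.
\end{proof}

\begin{example}
Let $G=\mathbb{F}_2^{r+1}$ and $3\leq k\leq r$. Let $W$ output a uniformly chosen $k$-dimensional space of linear forms in the first $r$ coordinates, together with their values at $X$. The left side of \eqref{eqS1} is at most $2^k$. A given nonzero form is revealed with probability at most $2^{k-r}$, so the left side of \eqref{eqS2} is at most $2e$. Thus $W$ is $C$-spread with $C=2^k$.

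No synthetic channel reveals anything about the last coordinate. Therefore $R(W)=0$, and \eqref{eqRate} gives $\nu(W)\geq\log C/\log q$. This shows that the order of the bound in Theorem \ref{theSpread} cannot be improved for $\log q\leq C\leq q/2$.
\end{example}

\section{Randomly Labeled Channels}
\label{secLabel}

Let $V:\mathcal{X}\longrightarrow\mathcal{Y}$ be any channel with $|\mathcal{X}|=q$.

\begin{definition}
A \emph{labeling} is a bijection $\sigma:\mathcal{X}\rightarrow G$. The labeled channel $V_\sigma:G\longrightarrow\mathcal{Y}$ is given by $V_\sigma(y|\sigma(x))=V(y|x)$.
\end{definition}

\begin{lemma}
\label{lemKhin}
Let $\sigma$ be a uniformly random labeling, let $\chi\neq1$, and let $v\in[0,\infty)^{\mathcal{X}}$ be nonzero. Then $Z=\big|\sum_xv_x\chi(\sigma(x))\big|^2/\|v\|_2^2$ satisfies $\EE e^{Z/8}\leq\sqrt2$.
\end{lemma}
\begin{proof}
Assume that $\|v\|_2=1$, and number $\mathcal{X}$ so that $v_1\geq\cdots\geq v_q$. Put $\xi_i=\chi(\sigma(i))$ and $A=\sum_iv_i\xi_i$. Let $\bar v_i$ be the average of $v_{i+1},\ldots,v_q$, with $\bar v_q=0$. Since $\sum_i\xi_i=0$, we have $\EE A=0$ and
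$$\EE[A|\xi_1,\ldots,\xi_i]=\sum_{k\leq i}(v_k-\bar v_i)\xi_k.$$
The coefficient of $\xi_i$ lies in $[0,v_i]$. So, given the past, the real part of the $i$th martingale increment lies in an interval of length $2v_i$. Hoeffding's lemma \cite{Hoeffding} gives $\EE e^{a\operatorname{Re}A}\leq e^{a^2/2}$ for all real $a$. Averaging over a centered Gaussian $a$ of variance $1/2$, we get $\EE e^{(\operatorname{Re}A)^2/4}\leq\sqrt2$. The same holds for $\operatorname{Im}A$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proposition}
\label{propLabel}
For all but a fraction $5/q^2$ of the labelings $\sigma$, the channel $V_\sigma$ is $100L^2$-spread.
\end{proposition}
\begin{proof}
Let $\sigma$ be uniformly random. In this proof $X$, $Y$, $p$ and the standard index $J$ refer to $V$, so they do not depend on $\sigma$.

The matrix $M(x,x')=\EE[p(x'|Y)|X=x]$ is stochastic, and the left side of \eqref{eqS1} for $V_\sigma$ equals
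$$\sum_{g\in G}M\big(\sigma^{-1}(g),\sigma^{-1}(g+d)\big).$$
The pairs $(g,g+d)$ form cycles of length at least two. They can therefore be divided into three classes, each consisting of disjoint pairs. Let $T$ be the contribution of one class, and expose $\sigma^{-1}$ on its pairs one at a time. Given the earlier pairs and the first entry of the $i$th pair, its second entry is uniform over $q-2i+1$ symbols. So the $i$th term lies in $[0,1]$ and has conditional mean at most $1/(q-2i+1)$.

These bounds sum to at most $1+L$. Since $e^z\leq1+2z$ on $[0,1]$, we get $\EE e^T\leq e^{2+2L}$, and hence $\PP(T>5L+2)\leq q^{-3}$. By the union bound, \eqref{eqS1} holds with the constant $15L+6$, except with probability $3/q^2$.

Now fix $\chi\neq1$. Let $Z_{y,j}$ be the variable of Lemma \ref{lemKhin} for $v_x=\PP(X=x|Y=y,J=j)$, and let $Z_{y,j}=0$ if $(y,j)$ has probability zero. Let $\bar Z$ be the average of $Z_{y,j}$ when $y$ has the law of $Y$ and $j$ is uniform in $\{0,\ldots,\lfloor L\rfloor\}$. By \eqref{eqNorm}, the left side of \eqref{eqS2} is at most $e(L+1)\bar Z$. Jensen's inequality gives $\EE e^{\bar Z/8}\leq\sqrt2$, so $\PP(\bar Z>24L)\leq\sqrt2\,q^{-3}$. Hence \eqref{eqS2} holds with the constant $24eL(L+1)\leq100L^2$, except with probability $\sqrt2/q^2$.
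\end{proof}

\begin{theorem}
\label{theLabel}
Let $V$ be a channel with $q$ inputs and let $G$ be an Abelian group of order $q$. For all but a fraction $5/q^2$ of the labelings $\sigma$,
$$\nu(V_\sigma)\leq\PP(\Lambda_{V_\sigma}\neq\Lambda_{\mu_V})=O\Big(\frac{\log\log q}{\log q}\Big)
\qquad\text{and}\qquad R(V_\sigma)\geq I(V)-O(\log\log q).$$
\end{theorem}
\begin{proof}
Combine Proposition \ref{propLabel}, Theorem \ref{theSpread} and \eqref{eqRate}.
\end{proof}

Since $\mu_V$ does not involve $G$, typical labelings of $V$ by any two Abelian groups of order $q$ give the same outcome outside a set of proportion $O(\log\log q/\log q)$.

\begin{corollary}
\label{corSym}
If every permutation of the inputs of $V$ can be compensated by a permutation of its outputs, then the bounds of Theorem \ref{theLabel} hold for every labeling.
\end{corollary}
\begin{proof}
The channels $V_\sigma$ differ only in the names of their outputs.
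\end{proof}

\begin{corollary}
Let $\Delta=\EE|c_V-I(V)|$, and let $\theta$ be as in Example \ref{exPoint}. For all but a fraction $5/q^2$ of the labelings $\sigma$,
$$\PP\Big(\Lambda_{V_\sigma}\neq\one\Big\{\theta>1-\frac{I(V)}{\log q}\Big\}\Big)\leq\frac{\Delta+O(\log\log q)}{\log q}.$$
\end{corollary}
\begin{proof}
Use Lemma \ref{lemScalar} to compare $\mu_V$ with the point mass at $I(V)$, and apply Theorem \ref{theLabel} and Example \ref{exPoint}.
\end{proof}

Thus, when $\Delta=o(\log q)$, the almost perfect synthetic channels are essentially the last ones in the decoding order. This applies, for example, when $V$ consists of many parallel uses of a fixed channel.

\begin{remark}
The accuracy of the prediction $\Lambda_{\mu_V}$ is optimal up to the factor $\log\log q$. Indeed, let $V$ be the $q$-symmetric channel with total error probability $1/2$. For every labeling,
$$\PP(\Lambda_{V_\sigma}\neq\Lambda_{\mu_V})\geq\frac{\EE c_V-I(V)}{L}=\frac{1}{2L}\log\frac{2(q-1)}{q}.$$
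\end{remark}

For additive noise over a finite field, the discrete logarithm provides an explicit labeling by a cyclic group.

\begin{proposition}
Let $\mathbb{F}$ be a field with $q+1$ elements, and let $G=\mathbb{F}^\times\cong\mathbb{Z}_q$. Let $W$ have input $X\in\mathbb{F}^\times$ and output $Y=X+N\in\mathbb{F}$, where $N$ is independent of $X$ and has an arbitrary law $f$. Then $W$ is $4e(L+1)$-spread with index $J=\lfloor\max\{\log(qf(N)),0\}\rfloor$. In particular, $\nu(W)=O(\log\log q/\log q)$.
\end{proposition}
\begin{proof}
Here $G$ is written multiplicatively. We have $p(x|y)=f(y-x)/(1-f(y))$, so $J$ is an index. At most one $y$ satisfies $f(y)>1/2$, and it is the output with probability at most $1/q$. Hence, for $\gamma\in G\setminus\{1\}$,
$$\EE[q\,p(\gamma X|Y)]\leq1+2q\,\EE f\big(N+(1-\gamma)X\big)\leq3.$$

Let $f_j$ be the law of $N$ given $J=j$, and extend $\chi\neq1$ to $\mathbb{F}$ by $\chi(0)=0$. The additive Fourier coefficients of $\chi$ are Gauss sums, of modulus at most $\sqrt{q+1}$. So the additive convolution satisfies $\|f_j*\chi\|_2^2\leq(q+1)\|f_j\|_2^2$. Treating separately the possible $y$ with $f_j(y)>1/2$, and using $\|f_j\|_2^2\geq1/(q+1)$, we get
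$$\EE\big[|\EE[\chi(X)|Y,J]|^2\,\big|\,J=j\big]=\frac1q\sum_{y:\,f_j(y)<1}\frac{|(f_j*\chi)(y)|^2}{1-f_j(y)}\leq\frac{1+2(q+1)\|f_j\|_2^2}{q}\leq4\|f_j\|_2^2.$$
Since $\|f_j\|_2^2\leq e^{j+1}/(q\,\PP(J=j))$, condition \eqref{eqS2} follows. The last claim follows from Theorem \ref{theSpread}.
\end{proof}

\section{List Channels and Generalized $q$-Symmetric Channels}
\label{secList}

For $0\leq\epsilon\leq1/(q-1)$, the channel $qSC(\epsilon)$ outputs each symbol other than its input with probability $\epsilon$. A \emph{generalized $q$-symmetric channel} \cite{Nasser} draws $\epsilon$ from a finitely supported distribution, independently of the input, and outputs both $\epsilon$ and the output of $qSC(\epsilon)$.

For these channels, Corollary \ref{corSym} bounds the rate loss by $O(\log\log q)$. To show that the loss vanishes, we follow the synthetic channels almost exactly, and we invoke Theorem \ref{theSpread} only for a small proportion of them.

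\begin{definition}
A \emph{list channel} is a channel $V:G\longrightarrow\mathcal{Y}$ whose output $Y$ determines a probability vector $w=(w_0,\ldots,w_\ell)$ and points $a_1,\ldots,a_\ell\in G$ such that:
\begin{itemize}
\item $p(x|Y)=w_0/q+\sum_{i\geq1}w_i\one\{a_i=x\}$ for every $x\in G$.
\item Given $w$, the difference $a_i-a_k$ is uniform in $G$ whenever $1\leq i<k\leq\ell$ and $w_iw_k>0$.
\end{itemize}
We regard $w$ and the points as part of the data, and we call $w_0$ the \emph{flat weight}.
\end{definition}

To a list channel we attach a hidden variable $D$ with $\PP(D=i|Y)=w_i$. If $D\geq1$, then $X=a_D$. If $D=0$, then $X$ is uniform given $Y$. Given $w$, the variable $D$ is independent of the points.

\begin{example}
\label{exList}
A generalized $q$-symmetric channel in which $\epsilon$ never exceeds $1/q$ is a list channel, with $\ell=1$ and $w_0=q\epsilon$.
\end{example}

\begin{lemma}
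\label{lemListSpread}
Every list channel is $e(L+1)$-spread with an index whose law depends only on $q$ and the law of $w$.
\end{lemma}
\begin{proof}
Put $j_0=0$ and $j_i=\lfloor\max\{\log(qw_i),0\}\rfloor$ for $i\geq1$. Then $J=j_D$ is an index.

Let $(\tilde X,\tilde D)$ be a conditionally independent copy of $(X,D)$ given $Y$. Given $(w,D,\tilde D)$, the difference $\tilde X-X$ is either identically zero or uniform. So for $d\neq0$, we have $\EE p(X+d|Y)=\PP(\tilde X-X=d)\leq1/q$, which gives \eqref{eqS1}.

The left side of \eqref{eqS2} equals
$$\sum_jqe^{-j}\,\EE\,\frac{\big|\sum_{i\geq1:\,j_i=j}w_i\chi(a_i)\big|^2}{\PP(J=j|Y)},$$
with $0/0=0$. The denominator is a function of $w$. Given $w$, the cross terms in the numerator have mean zero, and the diagonal terms sum to at most $\PP(J=j|Y)\,e^{j+1}/q$. So each $j$ contributes at most $e$.
\end{proof}

Take two independent copies of a list channel $V$ with their hidden variables, mark the second copy by primes, and let $U=X-X'$. Define
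$$\Gamma=\begin{cases}X'&\text{if }D\geq1\text{ and }D'\geq1,\\ \perp&\text{otherwise.}\end{cases}$$
Let $V^\oplus$ be the channel with input $X'$ and output $(Y,Y',U,\Gamma)$. Then $V^+$ is degraded from $V^\oplus$. For a fixed $\alpha\in(0,1)$, put
$$z(V)=\EE w_0,\qquad\beta(V)=\EE\big[w_D^{-\alpha}\big]-1\geq0.$$

\begin{lemma}
\label{lemClosed}
$V^-$ and $V^\oplus$ are list channels, and the laws of their weight vectors are determined by the law of $w$. Moreover,
$$z(V^-)=2z(V)-z(V)^2,\qquad z(V^\oplus)=z(V)^2,\qquad\beta(V^-)+\beta(V^\oplus)\leq2\beta(V)+\beta(V)^2.$$
\end{lemma}
\begin{proof}
Let $\zeta=1-(1-w_0)(1-w_0')=\PP(\Gamma={\perp}\,|Y,Y')$.

For $V^-$, take the flat weight $\zeta$ and the points $a_i-a'_k$ with weights $w_iw'_k$, where $i,k\geq1$. Given $(w,w')$, the difference of two such points of positive weight is a sum of two independent terms, at least one of which is uniform.

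For $V^\oplus$, if $\Gamma\neq{\perp}$, take the single point $\Gamma$ with weight one. For the other case, note that
$$\PP(\Gamma={\perp},U=u,X'=x\,|Y,Y')=\frac1q\Big(\frac{w_0w'_0}{q}+\sum_{i\geq1}w_iw'_0\one\{a_i-u=x\}+\sum_{k\geq1}w_0w'_k\one\{a'_k=x\}\Big).$$
So we take the flat weight $w_0w'_0/\zeta$, the points $a_i-U$ with weights $w_iw'_0/\zeta$, and the points $a'_k$ with weights $w_0w'_k/\zeta$. Given $(w,w')$, conditioning on $\Gamma={\perp}$ does not change the law of the original points, and it makes $U$ uniform and independent of them. Hence all the required differences are uniform.

These descriptions give the claims about the weight vectors and about $z$. They also show that $(D,D')$ determines hidden variables for both new channels. The weights that they select in $V^-$ and $V^\oplus$ are $w_Dw'_{D'}$ and $1$ if $\Gamma\neq{\perp}$, and $\zeta$ and $w_Dw'_{D'}/\zeta$ otherwise. In both cases their product is $w_Dw'_{D'}$. Since $x+x'\leq1+xx'$ for $x,x'\geq1$, we obtain
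$$\big(1+\beta(V^-)\big)+\big(1+\beta(V^\oplus)\big)\leq1+\big(1+\beta(V)\big)^2.\qedhere$$
\end{proof}

From now on $\alpha=20\log L/L$, and $q$ is large enough that $\alpha<1$.

\begin{lemma}
\label{lemGenie}
If $\beta(V)\leq1$, then $I(V^\oplus)-I(V^+)=O(L^{-4})$.
\end{lemma}
\begin{proof}
The difference is at most $H(\Gamma|Y,Y',U)$. Call a pair $(i,k)$ with $i,k\geq1$ \emph{heavy} if $w_i\geq q^{-1/4}$ and $w'_k\geq q^{-1/4}$. There are at most $\sqrt q$ heavy pairs. Say that a pair \emph{matches} if $a_i-a'_k=U$. We guess $\Gamma=a'_k$ for the first matching heavy pair, and we guess $\Gamma={\perp}$ if there is none.

The guess is correct unless $\min\{w_D,w'_{D'}\}<q^{-1/4}$, or a heavy pair other than $(D,D')$ matches. By Markov's inequality, the first event has probability at most $2(1+\beta(V))q^{-\alpha/4}\leq4L^{-5}$.

Given $(w,w',D,D')$, each heavy pair other than $(D,D')$ matches with probability $1/q$. If $D,D'\geq1$, this follows from the uniformity of the differences. Otherwise it holds because $U$ is uniform and independent of the points. So the second event has probability at most $q^{-1/2}=O(L^{-5})$. Since $\Gamma$ takes at most $q+1$ values, Fano's inequality gives the result.
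\end{proof}

Starting from a list channel $V_0$, let $V_{k+1}=V_k^-$ if $B_{k+1}=-$, and $V_{k+1}=V_k^\oplus$ if $B_{k+1}=+$. Let $v(V)$ be the probability that no weight $w_i$ with $i\geq1$ equals one, and put $g(V)=\min\{v(V),1-z(V)\}$. By the definition of $v$ and the concavity of entropy,
\begin{equation}
\label{eqHI}
H(V)\leq v(V)L,\qquad I(V)\leq(1-z(V))L.
\end{equation}

\begin{lemma}
\label{lemIdeal}
$\EE\,g(V_n)=O(\rho^n)$.
\end{lemma}
\begin{proof}
Write $z=z(V)$. We have $v(V^-)\leq2v(V)$ and $z(V^-)\geq z$, so $g(V^-)\leq2g(V)$. We also have $v(V^\oplus)\leq\PP(\Gamma={\perp})\leq2z$ and $1-z(V^\oplus)\leq2(1-z)$, so $g(V^\oplus)\leq4\phi(z)^2$. By Lemma \ref{lemClosed} and \eqref{eqPhi}, $\EE\phi(z(V_k))\leq\rho^k$. Therefore
$$\EE\sqrt{g(V_{k+1})}\leq2^{-1/2}\,\EE\sqrt{g(V_k)}+\rho^k.$$
The lemma follows because $2^{-1/2}<\rho$ and $g\leq\sqrt g$.
\end{proof}

\begin{theorem}
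\label{theSym}
Let $W$ be a generalized $q$-symmetric channel over an Abelian group $G$ of order $q$. There is a function $\Theta(B)\in\{0,1\}$, which depends on $q$ and the law of $\epsilon$ but not on $G$, such that
$$\nu(W)\leq\PP(\Lambda_W\neq\Theta)=O\Big(\frac{(\log\log q)^3}{(\log q)^2}\Big).$$
\end{theorem}
\begin{proof}
The claim is trivial for bounded $q$, so we may assume that $\alpha<1$. If $\epsilon>1/q$, the capacity of $qSC(\epsilon)$ is at most $\log\frac{q}{q-1}$. Replacing every such $\epsilon$ by $1/q$ degrades $W$, and by Lemma \ref{lemCompare} it changes the outcome with probability $O(1/q)$. So we may assume that $V_0=W$ is a list channel as in Example \ref{exList}. It has only two weights, hence $\beta(V_0)\leq2^\alpha-1\leq\alpha$.

Put $n=\lceil21\log L\rceil$, so that $\rho^n\leq L^{-3}$. Let $\tau$ be the first $k\leq n$ with $\beta(V_k)>1/n$, and let $\tau=n$ if there is none. Let $\mathcal{E}$ be the event $\{\beta(V_\tau)>1/n\}$. By Lemma \ref{lemClosed}, the process $(1+\frac1{2n})^{-k}\beta(V_k)$ stopped at $\tau$ is a supermartingale. Thus $\EE\beta(V_\tau)\leq2\alpha$, and
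\begin{equation}
\label{eqStop}
\PP(\mathcal{E})\leq2n\alpha=O\big((\log L)^2/L\big).
\end{equation}

Let $\Lambda^{(k)}=\Lambda_{V_k}(B_{k+1},B_{k+2},\ldots)$, so that $\Lambda^{(0)}=\Lambda_W$. If $B_{k+1}=-$, then $\Lambda^{(k+1)}=\Lambda^{(k)}$. If $B_{k+1}=+$, these are the outcomes of $V_k^\oplus$ and $V_k^+$ along the same signs. For $k<\tau$, Lemmas \ref{lemCompare} and \ref{lemGenie} show that they differ with conditional probability $O(L^{-4})$. Hence
\begin{equation}
\label{eqHybrid}
\PP(\Lambda_W\neq\Lambda^{(\tau)})=O(nL^{-4}).
\end{equation}

On $\mathcal{E}$, let $\mu$ be the law of the index of $V_\tau$ given by Lemma \ref{lemListSpread}, and put $\Theta=\Lambda_\mu(B_{\tau+1},B_{\tau+2},\ldots)$. Given the signs up to time $\tau$, the later signs are still independent and uniform. So Theorem \ref{theSpread} and \eqref{eqStop} give
\begin{equation}
\label{eqOnE}
\PP\big(\mathcal{E}\cap\{\Lambda^{(\tau)}\neq\Theta\}\big)\leq\PP(\mathcal{E})\cdot O(\log L/L)=O\big((\log L)^3/L^2\big).
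\end{equation}

Outside $\mathcal{E}$ we have $\tau=n$. There we put $\Theta=1$ if $v(V_n)\leq1-z(V_n)$, and $\Theta=0$ otherwise. Lemma \ref{lemCompare}, \eqref{eqHI} and Lemma \ref{lemIdeal} give
\begin{equation}
\label{eqOffE}
\PP\big(\mathcal{E}^c\cap\{\Lambda^{(\tau)}\neq\Theta\}\big)\leq\frac{L}{\log2}\,\EE\,g(V_n)=O(L^{-2}).
\end{equation}

Adding \eqref{eqHybrid}, \eqref{eqOnE} and \eqref{eqOffE} proves the bound. The definition of $\Theta$ uses only $q$ and the laws of the weight vectors. By Lemma \ref{lemClosed}, these laws do not depend on $G$.
\end{proof}

\begin{corollary}
For every generalized $q$-symmetric channel $W$ and every Abelian group of order $q$, including $\mathbb{Z}_q$,
$$I(W)-R(W)=O\Big(\frac{(\log\log q)^3}{\log q}\Big).$$
\end{corollary}
\begin{proof}
Combine Theorem \ref{theSym} with \eqref{eqRate}.
\end{proof}

\section{Discussion}

All our bounds concern the limit of infinitely many polarization steps, and they are informative only when $q$ is large. They do not decide whether $\nu(W)=0$ for a $q$-symmetric channel over a fixed $\mathbb{Z}_q$, which is the exact question of \cite{Nasser}. They also say nothing about the small alphabets simulated in \cite{GYB}.

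The rate bound in Theorem \ref{theLabel} is useful only when $I(V)$ is large compared with $\log\log q$. We have not determined whether the additive loss tends to zero for every channel under a typical labeling, as it does for generalized $q$-symmetric channels. We also have no lower bound on $\nu(W)$ that matches Theorem \ref{theSym}.

\end{document}
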